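# The Cumulative Distribution Transform Linearly Separates Histogram Shapes under Any Bounded Level of Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intensity histogram is translated by a change of brightness, dilated by a change of contrast, and convolved by additive noise. The Cumulative Distribution Transform (CDT) is known to make the first two confounds harmless to a linear classifier. We ask whether this remains true in the presence of the third, at a level that is unknown and not small. The classes are then no longer convex in transform space. We show that they are still linearly separable. Given finitely many histograms (piecewise constant densities) of different shapes, and any finite bound on the ratio of noise to contrast, one linear classifier in CDT space labels every signal correctly, with a positive margin on signals of unit variance. This holds for Gaussian noise and for a broad family of light-tailed noise laws. The bound cannot be removed in general. Under Gaussian noise, we exhibit a one-bar and a two-bar histogram for which no single linear classifier works at all levels, and whose best margin decays faster than every power of the bound.

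*Keywords:* Cumulative distribution transform, Signal classification, Additive noise

## 1. Introduction

A nonlinear change of representation can turn a hard classification problem into a linear one. The Cumulative Distribution Transform of Park, Kolouri, Kundu and Rohde [1] does so for probability densities whose variability comes from deformations of the independent variable. When the deformations form a convex group, each class becomes a convex set in transform space. Aldroubi, Li and Rohde [2] showed that a group has this effect on every template only if it is convex.

Less is known about confounds of other kinds. For related transforms, Moosmüller and Cloninger [3] and Beckmann, Beinert and Bresch [4] prove separability under perturbations that are small compared with the distance between the classes. Rubaiyat et al. [5] and Antil, Khatri and Saxena [6] study estimation in CDT space when noise is added to the values of the density.

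Here we consider noise added to the measured variable, which convolves its density. The texture example that motivates [1] names three confounds for an intensity histogram: brightness, contrast, and this kind of noise. The theorem of [1] covers the first two, and perturbation arguments reach the third only when it is weak. To our knowledge, the problem with all three confounds at full strength has not been studied.

### 1.1. Signal discrimination under noise:

Let $X$ be the intensity of a random pixel in a prototype image, and let $Z$ be independent noise. We observe the density of
$$\mu+a(X+\sigma Z),\qquad \mu\in\mathbb R,\quad a>0,\quad 0\le\sigma\le R. \tag{1}$$
The brightness $\mu$, the contrast $a$ and the noise-to-contrast ratio $\sigma$ are all unknown. A sensor with a fixed noise level is included, provided that the contrast is bounded below. Our question is whether the classes generated in this way by different prototypes are linearly separable in CDT space.

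For Gaussian noise, and for the light-tailed laws of Definition 3.2, the answer is yes for every finite $R$ and all histograms of different shapes (Theorem 5.2). Histograms are read as piecewise constant densities, as in the numerical method of [1]. Splines of any common degree are also allowed.

The reason is not convexity. The far tail of the transform depends on $\sigma$ but almost not on the suitably normalized prototype. This forces two equal averages, one from each class, to use the same noise levels with the same weights. At equal noise levels, however, the tail of one class lies strictly above that of the other. Reading an unknown noise level from behavior at infinity is familiar in deconvolution [7], and ordering distributions by their tails is a classical device for identifying mixtures [8]. We apply both ideas to averages of quantile functions.

### 1.2. An illustrative example:

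Let $X$ be uniform on $[-1,1]$ (one bar), and let $Y$ be uniform on $[-3,-1]\cup[1,3]$ (two bars). Call their densities $p$ and $q$. In signal space, translations already prevent linear separation, because $p*q$ is an average of translates of $p$ and also an average of translates of $q$.

Now add Gaussian noise as in (1). For large $\sigma$, both densities are close to a normal density. Theorem 5.2 nevertheless provides, for each $R$, a hyperplane in CDT space that separates the classes at all levels from $0$ to $R$. Theorem 6.1 shows that no hyperplane does so for all $R$ at once. The obstruction is that the cumulants of $X$ and $Y$ have the same signs.

Section 2 fixes notation and Section 3 defines the model. Section 4 describes the effect of noise on the transform. Section 5 contains the separability theorem, and Section 6 examines its limits. The longer proofs are in the appendices.

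## 2. Notation and preliminaries

A *signal* is a probability density $p$ on $\mathbb R$ with finite variance. We identify it with a random variable having that density. Its standard deviation is $\operatorname{sd}(p)$, and its quantile function is
$$Q_p(u)=\inf\Big\{x:\int_{-\infty}^x p\ge u\Big\},\qquad 0<u<1.$$
Inner products and norms are those of $L^2(0,1)$. The quantity $\|Q_p-Q_q\|$ is the quadratic Wasserstein distance, that is, the least root mean square difference between random variables with densities $p$ and $q$ [9].

Let the reference $I_0$ be a signal that is positive on an interval $\Omega$ and zero elsewhere, with distribution function $J_0$. The CDT of $p$ is [1]
$$\widehat p(x)=\big(Q_p(J_0(x))-x\big)\sqrt{I_0(x)},\qquad x\in\Omega.$$
The map $w\mapsto\widetilde w=(w\circ J_0)\sqrt{I_0}$ is unitary from $L^2(0,1)$ onto $L^2(\Omega)$, and
$$\int_\Omega\widetilde w\,\widehat p\,dx=\langle w,Q_p\rangle-\langle w,Q_{I_0}\rangle. \tag{2}$$
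Thus, for any reference, two classes are *linearly separable in CDT space* exactly when some $w\in L^2(0,1)$ and $b\in\mathbb R$ satisfy $\langle w,Q_p\rangle>b>\langle w,Q_q\rangle$ for all $p$ in the first class and all $q$ in the second.

We write $O(v^{-\infty})$ for a quantity that is $O(v^{-m})$ for every $m$ as $v\to\infty$. Constants in estimates that are uniform in $\sigma\in[0,R]$ may depend on $R$, the prototypes and the noise law.

## 3. The noisy signal model

**Definition 3.1.** A *template of degree $d\ge0$* is a compactly supported density made of finitely many polynomial pieces of degree at most $d$, which is of class $C^{d-1}$ on $\mathbb R$ if $d\ge1$. A *histogram* is a template of degree zero. Two signals $X,Y$ have the *same shape* if $Y$ has the law of $\mu+aX$ for some $\mu\in\mathbb R$ and $a>0$.

The bins of a histogram may be unequal or empty, and different histograms need not share their bins.

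**Definition 3.2.** A noise variable $Z$ with finite variance is *admissible* if $V(x)=-\log P(Z>x)$ is finite and convex on some half-line $[x_0,\infty)$, and
$$\frac{V(x)}{x\log x}\to\infty,\qquad \frac{\log V(x)}{x}\to0\qquad(x\to\infty). \tag{3}$$

**Example 3.3.** Gaussian and Rayleigh noise are admissible. So are Weibull noise with shape parameter $\beta>1$ and noise with density proportional to $e^{-|x|^\beta}$, $\beta>1$.

**Definition 3.4.** For a signal $X$ independent of $Z$ and a set $S\subset[0,\infty)$, the class $\mathbb P_S(X)$ consists of the densities of $\mu+a(X+\sigma Z)$ with $\mu\in\mathbb R$, $a>0$ and $\sigma\in S$. We write $Q_{X,\sigma}$ for the quantile function of $X+\sigma Z$, and
$$q_{X,\sigma}(v)=Q_{X,\sigma}(1-e^{-v}).$$

Fix the degree $d$, and put $r=d+1$ and $G_X(t)=P(X>-t)$. Near the right endpoint $b$ of its support, a template is a positive multiple of $(b-x)^d$. Each shape therefore has exactly one *normalized* representative, for which
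$$G_X(t)=0\quad(t\le0),\qquad G_X(t)=t^r\quad(0\le t\le\delta) \tag{4}$$
for some $\delta>0$. Normalizing a template changes its classes only by a rescaling of $S$.

For normalized templates, write $X\succ Y$ if there is a point $t_*$ such that $G_X-G_Y$ vanishes on $(-\infty,t_*]$ and is positive immediately to the right of $t_*$. By (4), $t_*>0$. Since $G_X-G_Y$ is continuous and piecewise polynomial, this lexicographic relation totally orders the normalized templates of degree $d$.

## 4. CDT properties under noise

In Properties 4.2–4.4, the noise is admissible, $0<R<\infty$, and all templates are normalized and of the same degree.

**Property 4.1. Translation, scaling and continuity.** *The quantile function of $\mu+a(X+\sigma Z)$ is $\mu+aQ_{X,\sigma}$. Moreover,*
$$\|Q_{X,\sigma}-Q_{Y,\tau}\|\le\|Q_X-Q_Y\|+|\sigma-\tau|\,(EZ^2)^{1/2}.$$

The first statement combines the translation and scaling properties of [1]. For the second, couple $X$ and $Y$ optimally and use the same $Z$ for both.

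To describe the tail, define
$$K(x)=E(Z-x)_+^r,\qquad U=-\log K,\qquad g=\max(U^{-1},0). \tag{5}$$
The function $K$ decreases continuously and strictly from $\infty$ to $0$, so $g$ is defined on all of $\mathbb R$. For standard Gaussian noise, $g(v)\sim\sqrt{2v}$.

**Property 4.2. Common tail.** *Uniformly in $\sigma\in[0,R]$,*
$$q_{X,\sigma}(v)=\sigma\,g(v+r\log\sigma)+O(v^{-\infty}), \tag{6}$$
*where the first term is zero if $\sigma=0$.*

The proof is in Appendix A. The main term in (6) is the same for all templates. The noise level enters it both as a factor and as a shift, and the shift prevents different levels from cancelling.

**Property 4.3. Noise levels.** *Let $\nu_1,\dots,\nu_N$ be finite signed measures on $[0,R]$, and suppose that*
$$\sum_{i=1}^N\int Q_{X_i,\sigma}\,d\nu_i(\sigma)=c \tag{7}$$
*in $L^2(0,1)$ for a constant $c$. Then (7) holds at every point of $(0,1)$, the measure $\sum_i\nu_i$ vanishes on $(0,R]$, and $c=0$.*

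The proof is in Appendix B. The next property recovers the difference between templates from the remainder in (6).

**Property 4.4. Ordering.** *Suppose that $X\succ Y$.*

*i) There is $v_0$ such that $q_{X,\sigma}(v)>q_{Y,\sigma}(v)$ for all $v\ge v_0$ and all $\sigma\in(0,R]$.*

*ii) For each $\sigma_0\in(0,R]$ there is a sequence $v_j\to\infty$ along which*
$$\inf_{\sigma_0\le\sigma\le R}\big(q_{X,\sigma}(v_j)-q_{Y,\sigma}(v_j)\big)\ge e^{-o(v_j)}.$$

*iii) There is $u_*\in(0,1)$ such that $Q_X=Q_Y$ on $(u_*,1)$ and $Q_X>Q_Y$ immediately to the left of $u_*$.*

The proof is in Appendix C.

The last property concerns strong noise. It is the expansion of Cornish and Fisher [10], with the remainder estimate that we need. Let $\Phi$ be the standard normal distribution function and $\kappa_k(X)$ the $k$th cumulant of $X$. Put $h_k=\mathrm{He}_{k-1}\circ\Phi^{-1}$, where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. The functions $h_1=1,h_2,h_3,\dots$ form an orthogonal basis of $L^2(0,1)$.

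**Property 4.5. Strong noise.** *Let $Z$ be standard Gaussian, let $X$ be bounded, and fix $M\ge2$. As $s\downarrow0$,*
$$Q_{sX+Z}=\sum_{k=1}^M b_k^X(s)\,h_k+O(s^{M+1})\quad\text{in }L^2(0,1),$$
*where $b_2^X(s)=1+O(s^2)$ and $b_k^X(s)=\kappa_k(X)s^k/k!+O(s^{k+1})$ for $3\le k\le M$.*

A proof is included in Appendix D.

## 5. Linear separability in CDT space

By Property 4.3, a noisy class spans a space of infinite dimension. To obtain a continuous separating functional, it is therefore not enough to exclude equalities between finite convex combinations. We must exclude equalities between integrals over the noise level.

**Lemma 5.1 (No common average).** *Let $Z$ be admissible, let $X_1\prec\dots\prec X_N$ be normalized templates of the same degree, and let $1\le k<N$. Let $\alpha_1,\dots,\alpha_N$ be finite positive measures on a bounded interval $[0,R]$. If*
$$\sum_{i>k}\int Q_{X_i,\sigma}\,d\alpha_i(\sigma)-\sum_{i\le k}\int Q_{X_i,\sigma}\,d\alpha_i(\sigma) \tag{8}$$
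*is constant, then every $\alpha_i$ is zero.*

The proof is in Appendix E. The main result follows by duality.

**Theorem 5.2 (Linear Separability under Noise).** *Let $Z$ be admissible, let $X_1,\dots,X_N$ be templates of the same degree and of pairwise different shapes, and let $R<\infty$. There are $w_1,\dots,w_N\in L^2(0,1)$, orthogonal to the constants, such that*
$$\langle w_i,Q_p\rangle\ge\langle w_j,Q_p\rangle+\operatorname{sd}(p)\qquad\text{for all }p\in\mathbb P_{[0,R]}(X_i)\text{ and }j\ne i. \tag{9}$$
*In particular, any two of these classes are linearly separable in CDT space.*

By (2), the $N$ scores in (9) are affine functions of $\widehat p$, and the largest score identifies the class. The proof is in Appendix F.

By Property 4.1, inequality (9) survives small Wasserstein perturbations of the templates after a rescaling of the $w_i$. Histograms of different shapes are dense among $N$-tuples of signals. Hence, for each $R$, the conclusion also holds for an open dense set of $N$-tuples of arbitrary signals.

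Although the proof uses the far tail, the classifier need not use it.

**Corollary 5.3 (Finitely many samples).** *In Theorem 5.2, let $Z$ be Gaussian and restrict $\sigma$ to $[R_0,R]$ with $R_0>0$. Given any nonempty open interval $J\subset(0,1)$, the scores in (9) can be replaced by finite linear combinations of values $Q_p(u)$ with $u\in J$.*

For instance, finitely many quantiles between the 49th and 51st percentiles suffice. The proof is also in Appendix F.

## 6. Limits of linear separability

For two signals $X,Y$, define the best margin up to level $R$ by
$$\gamma(R)=\sup_{w\perp1,\ \|w\|\le1}\ \inf_{p,q}\ \min\Big\{\frac{\langle w,Q_p\rangle}{\operatorname{sd}(p)},\,-\frac{\langle w,Q_q\rangle}{\operatorname{sd}(q)}\Big\},$$
where $p\in\mathbb P_{[0,R]}(X)$ and $q\in\mathbb P_{[0,R]}(Y)$. Under the hypotheses of Theorem 5.2, $\gamma(R)>0$ for every $R$.

**Theorem 6.1 (Unlimited noise).** *Let $Z$ be standard Gaussian, and let $X,Y$ be compactly supported signals.*

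*i) If $\kappa_k(X)\kappa_k(Y)<0$ for some $k\ge3$, then $\mathbb P_{[R_0,\infty)}(X)$ and $\mathbb P_{[R_0,\infty)}(Y)$ are linearly separable in CDT space for all sufficiently large $R_0$.*

*ii) Suppose that $\kappa_k(X)\kappa_k(Y)>0$ for all $k\ge3$, or that both signals are symmetric and this inequality holds for all even $k\ge4$. Then these two classes are not linearly separable in CDT space for any $R_0$. Moreover, $\gamma(R)=O(R^{-m})$ as $R\to\infty$, for every $m$.*

The proof is in Appendix G. The following examples show that the bound on the noise, the hypothesis on the templates and the hypothesis on the noise law cannot simply be omitted from Theorem 5.2.

**Example 6.2 (The bound on the noise).** Let $X,Y$ be the histograms of Section 1.2. Then
$$Ee^{tX}=\frac{\sinh t}{t},\qquad Ee^{tY}=\frac{\sinh t}{t}\cosh 2t.$$
Both are products of factors $1+\lambda t^2$ with $\lambda>0$. Hence $\kappa_{2j}$ has sign $(-1)^{j-1}$ for both signals, and Theorem 6.1 ii) applies. The margin $\gamma(R)$ is positive for every $R$ and decays faster than every power of $R$.

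The classes themselves approach each other much more slowly. Scale $sX+Z$ and $tY+Z$ to unit variance, and let $\Delta(s,t)$ be their Wasserstein distance. This function extends continuously to $[0,\infty]^2$. It vanishes only at $(0,0)$, by Theorem 5.2 and because the fourth cumulants are nonzero.

If $\Delta=o(\max(s,t)^6)$ along a sequence tending to $(0,0)$, the coefficients of $h_4$ and $h_6$ in Property 4.5 would force $\kappa_6^2/|\kappa_4|^3$ to agree for $X$ and $Y$. But $(\kappa_4,\kappa_6)$ equals $(-\frac2{15},\frac{16}{63})$ for $X$ and $(-32-\frac2{15},\,1024+\frac{16}{63})$ for $Y$, so the ratios are about $27.2$ and $31.6$. For $R\ge1$, the standardized classes up to level $R$ are therefore at distance at least $cR^{-6}$, for some $c>0$.

**Example 6.3 (The templates).** Let $Z$ be standard Gaussian and $X$ a normalized histogram. Define a signal $Y$ by
$$Q_Y=\tfrac12(Q_{X,0}+Q_{X,1}).$$
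For $R\ge1$, no hyperplane separates the classes of $X$ and $Y$.

These classes are nevertheless disjoint. Suppose they share a member, and cancel the smaller Gaussian factor from the two characteristic functions. Since $Y$ is unbounded and $X$ is bounded, we obtain $Q_Y=\mu+aQ_{X,\sigma}$ with $\sigma>0$. Property 4.3 gives $\sigma=1$ and $a=\frac12$. Then $Q_{X,0}$ is constant, which is false. This also shows that the class of $X$ is not convex in CDT space.

**Example 6.4 (The noise law).** Let $Z$ take the values $0$ and $1$ with equal probability, and let $X$ be uniform on $[0,1]$. Let $Y$ be the histogram with heights $\frac23,1,\frac23$ on consecutive bins of widths $\frac38,\frac12,\frac38$, starting at $0$. Then $Q_Y=\frac12(Q_{X,0}+Q_{X,1/2})$, so the classes are not separable for $R\ge\frac12$.

Again they are disjoint. The nonzero heights of a member of the class of $X$ are in ratio $1$ or $2$. Every member of the class of $Y$ has two heights in ratio $\frac32$, $\frac52$ or $3$.

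## 7. Discussion and conclusions

We have shown that the CDT handles all three confounds in the histogram model of [1], for admissible noise and any finite bound on the noise-to-contrast ratio. Exact linear separability in CDT space thus extends to classes that are neither convex nor small perturbations of the noiseless ones.

The result concerns exact densities and asserts the existence of a classifier. It gives no numerical lower bound on the margin. Example 6.2 shows that under strong noise the margin can be far smaller than the distance between the classes, so a nonlinear classifier may then be much more robust.

Several cases remain open. Definition 3.2 excludes Laplace and uniform noise. For Gaussian noise, we do not know whether Theorem 5.2 holds for all compactly supported signals. Finally, the proof separates two unions of template classes when one group of templates precedes the other in the order $\prec$, but it does not treat arbitrary groupings.

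## Appendix A. Proof for the common tail property

We first record some facts about the functions in (5). We have
$$K(x)=r\int_0^\infty t^{r-1}e^{-V(x+t)}\,dt.$$
For $x\ge x_0$ the integrand is log-concave in $(x,t)$. Marginals of log-concave functions are log-concave [11], so $U$ is convex on $[x_0,\infty)$.

Since $V$ is convex and superlinear, $V(x+t)\ge V(x)+t$ for large $x$ and all $t\ge0$. Also $K(x)\ge P(Z>x+1)$. Thus, for large $x$,
$$V(x)-\log r!\le U(x)\le V(x+1). \tag{A.1}$$
So $U$ also satisfies (3). It follows that $g$ is continuous, nondecreasing, zero on a left half-line, concave for large $v$, unbounded, and $o(v)$. Its slope therefore tends to zero. In particular, $g$ is 1-Lipschitz on a right half-line, and
$$g(v+t)-g(v)\to0\quad(v\to\infty),\quad\text{locally uniformly in }t. \tag{A.2}$$

Fix $\rho>0$. Convexity gives $U(x+\rho)-U(x)\ge\rho U(x)/(2x)$ for large $x$. By (3),
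$$\log U(x)=\log x+\log\frac{U(x)}x=o\Big(\frac{U(x)}x\Big).$$
Consequently
$$K(x+\rho)/K(x)=O\big(U(x)^{-m}\big)\quad\text{for every }m. \tag{A.3}$$

Now let $0<\sigma\le R$. By (4), $|G_X(t)-t_+^r|\le Ct^r\mathbf 1_{\{t>\delta\}}$. Take $\rho=\delta/(2R)$. If $\sigma(Z-x)>\delta$, then $Z-x\le2(Z-x-\rho)$. Hence
$$P(X+\sigma Z>\sigma x)=E\,G_X\big(\sigma(Z-x)\big)=\sigma^r\big(K(x)+O(K(x+\rho))\big), \tag{A.4}$$
uniformly in $\sigma$. We distinguish two ranges of $\sigma$.

*Case 1: $\sigma\ge e^{-v/(2r)}$.* Put $y=v+r\log\sigma\ge v/2$. Fix $m$ and set $x_\pm=g(y\pm y^{-m})$. For large $v$, (A.3) and (A.4) give
$$P(X+\sigma Z>\sigma x_\pm)=e^{-v}\,e^{\mp y^{-m}}\big(1+O(y^{-m-1})\big).$$
These two probabilities lie on opposite sides of $e^{-v}$, so $\sigma x_-\le q_{X,\sigma}(v)\le\sigma x_+$. Since $|x_\pm-g(y)|\le y^{-m}$, we obtain (6).

*Case 2: $0\le\sigma<e^{-v/(2r)}$.* Since $X\le0$ and $V(v)\ge v$ for large $v$, we have $q_{X,\sigma}(v)\le\sigma v$. For $0<t\le\delta$,
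$$P(X+\sigma Z>-t)\ge t^rP(Z>0),$$
so $q_{X,\sigma}(v)\ge-Ce^{-v/r}$. Both $q_{X,\sigma}(v)$ and the main term of (6) are therefore $O(ve^{-v/(2r)})$, and (6) holds again. ∎

## Appendix B. Proof for the noise level property

Each $Q_{X_i,\sigma}$ is left-continuous. By monotonicity and the uniform $L^2$ bound, these functions are bounded on compact subsets of $(0,1)$, uniformly in $\sigma$. The left side of (7) is thus left-continuous, and the identity holds everywhere.

Let $\Lambda$ be the image of the measure $\sigma\sum_i d\nu_i(\sigma)$ on $(0,R]$ under the map $\sigma\mapsto\ell=-r\log\sigma$. It is supported in $[\ell_0,\infty)$, where $\ell_0=-r\log R$, and
$$\int e^{\ell/r}\,d|\Lambda|(\ell)<\infty. \tag{B.1}$$
Substituting (6) into (7) gives
$$(g*\Lambda)(v)=\int g(v-\ell)\,d\Lambda(\ell)=c+O(v^{-\infty}). \tag{B.2}$$

Suppose that $\Lambda\ne0$. By (B.1), its Fourier transform is analytic in a strip, so some moment $m_k=\int\ell^k\,d\Lambda$ is nonzero. Choose the least such $k\ge0$. If $k=0$, put $\eta=\Lambda$. Otherwise let $\eta$ be the measure with density
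$$\frac1{(k-1)!}\int_{\ell\le t}(t-\ell)^{k-1}\,d\Lambda(\ell)=-\frac1{(k-1)!}\int_{\ell>t}(t-\ell)^{k-1}\,d\Lambda(\ell).$$
The two expressions agree because the lower moments vanish. The first shows that $\eta$ is supported in $[\ell_0,\infty)$ and that its $k$th distributional derivative is $\Lambda$. The second, with (B.1), shows that $\eta$ is finite and has total mass
$$\eta(\mathbb R)=\frac1{k!}\int(\ell_0-\ell)^k\,d\Lambda(\ell)=\frac{(-1)^km_k}{k!}\ne0.$$
These conclusions also hold for $k=0$.

Set $f=g*\eta$. All supports are bounded on the left, so $f^{(k)}=g*\Lambda$. Integrating the remainder in (B.2) $k$ times from infinity shows that
$$f(v)=\text{a polynomial in }v+O(1/v). \tag{B.3}$$

On the other hand, (A.2) gives $g(v-\ell)/g(v)\to1$ for each $\ell$. For large $v$ this ratio lies in $[0,2]$ for all $\ell\ge\ell_0$. Dominated convergence yields $f(v)/g(v)\to\eta(\mathbb R)\neq0$. Thus $f$ is unbounded and $o(v)$, which contradicts (B.3).

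Hence $\Lambda=0$, which means that $\sum_i\nu_i$ vanishes on $(0,R]$. Equation (B.2) then gives $c=0$. ∎

## Appendix C. Proof for the ordering property

Put $D=G_X-G_Y$ and $\Psi(x)=P(Z>x)$. Choose $\varepsilon>0$ such that $D>0$ on $(t_*,t_*+2\varepsilon]$. Let $\beta>0$ be the minimum of $D$ on $[t_*+\varepsilon,t_*+2\varepsilon]$. Everywhere, $D\ge-1$.

*i)* For $0<\sigma\le R$, set
$$y=q_{Y,\sigma}(v),\qquad \xi=(y+t_*+\varepsilon)/\sigma.$$
For large $v$, (6) gives $\xi\ge g(v+r\log\sigma)+t_*/\sigma$. Hence $\xi\to\infty$ as $v\to\infty$, uniformly in $\sigma\in(0,R]$.

The law of $Y+\sigma Z$ is continuous, so $P(Y+\sigma Z>y)=e^{-v}$. Therefore
$$P(X+\sigma Z>y)-e^{-v}=E\,D(\sigma Z-y)\ge\beta\,\Psi(\xi)-(1+\beta)\,\Psi(\xi+\varepsilon/\sigma).$$
Since $V$ is convex and superlinear, $\Psi(\xi+\varepsilon/R)=o(\Psi(\xi))$. For large $v$, uniformly in $\sigma$, we obtain
$$P(X+\sigma Z>y)-e^{-v}\ge\tfrac\beta2\Psi(\xi)>0. \tag{C.1}$$
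Thus $q_{X,\sigma}(v)>y$.

*ii)* The left side of (C.1) is the mass of $X+\sigma Z$ between $y$ and $q_{X,\sigma}(v)$. Let $B$ bound the density of $X$. Since $X\le0$, the density of $X+\sigma Z$ to the right of $y$ is at most $B\Psi(y/\sigma)$. Hence
$$q_{X,\sigma}(v)-q_{Y,\sigma}(v)\ge\frac{\beta}{2B}\,\frac{\Psi(\xi)}{\Psi(y/\sigma)}.$$
For $\sigma\in[\sigma_0,R]$, (6) and (A.2) give $y/\sigma=g(v)+o(1)$ uniformly. Put $L=2+(t_*+\varepsilon)/\sigma_0$. By (A.1), there is $c>0$ such that, for large $v$,
$$q_{X,\sigma}(v)-q_{Y,\sigma}(v)\ge c\,\exp\big(U(g(v)-L)-U(g(v)+L)\big). \tag{C.2}$$

There is a sequence $x_j\to\infty$ with $U(x_j+L)/U(x_j-L)\to1$. Otherwise $U$ would grow at least exponentially, contrary to (3). At $v_j=U(x_j)$, the exponent in (C.2) is $o(v_j)$.

*iii)* Put $u_*=1-G_X(t_*)$. Then $0<u_*<1$, since $0<G_X(t_*)<G_X(t_*+\varepsilon)$. For $u>u_*$, both quantiles are determined by the common restriction of $G_X$ and $G_Y$ to $[0,t_*]$, so they agree.

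Suppose instead that $G_X(t_*)<1-u<G_X(t_*+\varepsilon)$. The point $t=-Q_X(u)$ satisfies $G_X(t)=1-u$, so it lies in $(t_*,t_*+\varepsilon)$. Then $G_Y(t)<1-u$, and hence $-Q_Y(u)>t$. ∎

## Appendix D. Proof for the strong noise property

Define $T_s(z)$ by $E\,\Phi(T_s(z)-sX)=\Phi(z)$, so that $T_s=Q_{sX+Z}\circ\Phi$ and $T_0(z)=z$. Implicit differentiation gives
$$\partial_sT_s=H(sT_s,s^2),\qquad H(\theta,\tau)=\partial_\theta\log E\,e^{\theta X-\tau X^2/2}. \tag{D.1}$$
The function $H$ and each of its partial derivatives are bounded on $\mathbb R^2$, because they are joint cumulants of the bounded variables $X$ and $-X^2/2$ under a tilted probability law. In particular, $|T_s(z)|\le C(1+|z|)$ for $|s|\le1$.

We claim that, for $k\ge1$ and $|s|\le1$,
$$|\partial_s^kT_s(z)|\le C_k(1+|z|)^{k-1},$$
and that $\partial_s^kT_s|_{s=0}$ is a polynomial of degree at most $k-1$ whose coefficient of $z^{k-1}$ is $\kappa_k(X)$. For $k=1$, this follows from (D.1).

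Assume the claim up to $k$, and write $\theta(s)=sT_s$. Then $|\theta^{(j)}|\le C(1+|z|)^j$ for $1\le j\le k$. Differentiate (D.1) $k$ times. Each resulting term is a bounded factor times a product $\theta^{(j_1)}\cdots\theta^{(j_l)}$ with $j_1+\dots+j_l\le k$. This proves the bound for $k+1$.

At $s=0$ the bounded factors are constants and $\theta'(0)=z$. For $j\ge2$, the polynomial $\theta^{(j)}(0)=j\,\partial_s^{j-1}T_s|_{s=0}$ has degree at most $j-2$. The only possible term of degree $k$ is therefore
$$\partial_\theta^kH(0,0)\,z^k=\kappa_{k+1}(X)\,z^k.$$
This completes the induction.

Taylor's formula now gives
$$T_s(z)=z+\sum_{k=1}^Ms^kP_k(z)+O\big(s^{M+1}(1+|z|)^M\big),$$
where $P_k$ has degree at most $k-1$ and its coefficient of $z^{k-1}$ is $\kappa_k(X)/k!$. The remainder is $O(s^{M+1})$ in Gaussian mean square. Expanding the $P_k$ in Hermite polynomials proves the property. ∎

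## Appendix E. Proof for Lemma 5.1

By Property 4.3, the function (8) is zero at every point, and the measures $\sum_{i>k}\alpha_i$ and $\sum_{i\le k}\alpha_i$ have the same restriction $\alpha$ to $(0,R]$.

Evaluate (8) at $u=1-e^{-v}$ with $v$ large. By (4), $q_{X_i,0}(v)=-e^{-v/r}$, so the masses at $\sigma=0$ contribute $O(e^{-v/r})$. By Property 4.4 i), $q_{X_i,\sigma}(v)$ increases with $i$ for every $\sigma\in(0,R]$. Hence
$$\int_{(0,R]}\big(q_{X_{k+1},\sigma}(v)-q_{X_k,\sigma}(v)\big)\,d\alpha(\sigma)\le Ce^{-v/r},$$
and the integrand is positive. For each $\sigma_0\in(0,R]$, Property 4.4 ii) gives
$$\alpha([\sigma_0,R])\,e^{-o(v_j)}\le Ce^{-v_j/r}.$$
Thus $\alpha=0$, and each $\alpha_i$ is a point mass at $0$, of weight $m_i\ge0$.

We are left with
$$\sum_{i>k}m_iQ_{X_i}=\sum_{j\le k}m_jQ_{X_j}.$$
Near $u=1$, all these quantile functions equal $-(1-u)^{1/r}$. The two sides therefore have the same total weight, and it follows that
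$$\sum_{i>k\ge j}m_im_j\,(Q_{X_i}-Q_{X_j})=0. \tag{E.1}$$

If the total weight is positive, some product $m_im_j$ in (E.1) is positive. Among such pairs, take the largest of the points $u_*$ given by Property 4.4 iii). Immediately to its left, every term of (E.1) is nonnegative and at least one is positive. This contradiction shows that all $m_i$ vanish. ∎

## Appendix F. Proof for Theorem 5.2 and Corollary 5.3

Normalize the templates, enlarging $R$ if necessary, and relabel them so that $X_1\prec\dots\prec X_N$. Fix $1\le k<N$. Put $\epsilon_i=1$ for $i>k$ and $\epsilon_i=-1$ for $i\le k$. Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the functions of mean zero.

By Property 4.1, the map $(i,\sigma)\mapsto\epsilon_i\Pi Q_{X_i,\sigma}$ is continuous on the compact set $\{1,\dots,N\}\times[0,R]$. Its averages against probability measures form a convex, weakly compact set. By Lemma 5.1, this set does not contain zero. Its element $f_k$ of least norm satisfies
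$$\epsilon_i\langle f_k,Q_{X_i,\sigma}\rangle\ge\|f_k\|^2>0\qquad\text{for all }i\text{ and }\sigma.$$
The standard deviations of $X_i+\sigma Z$ are bounded, and $f_k\perp1$. After multiplying $f_k$ by a positive constant, Property 4.1 gives
$$\epsilon_i\langle f_k,Q_p\rangle\ge\operatorname{sd}(p)\qquad\text{for all }p\in\mathbb P_{[0,R]}(X_i). \tag{F.1}$$

Set $w_j=\sum_{k<j}f_k$. If $j<i$, then $w_i-w_j=\sum_{k=j}^{i-1}f_k$. If $j>i$, then $w_i-w_j=-\sum_{k=i}^{j-1}f_k$. In both cases (F.1) gives (9). ∎

For the corollary, normalize and relabel in the same way, replacing $[R_0,R]$ by a larger compact interval in $(0,\infty)$ if necessary. The distribution function of $X_i+\sigma Z$ is real-analytic in $(\sigma,x)\in(0,\infty)\times\mathbb R$ and has positive derivative in $x$. Hence $Q_{X_i,\sigma}(u)$ is real-analytic in $(\sigma,u)$.

Fix $k$. In the space of continuous functions on $\{1,\dots,N\}\times[R_0,R]$, let $\mathcal E$ be the span of the functions
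$$(i,\sigma)\mapsto\epsilon_i\big(Q_{X_i,\sigma}(u)-Q_{X_i,\sigma}(u')\big),\qquad u,u'\in J.$$
Suppose that $\mathcal E$ misses the open convex cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give positive measures $\alpha_i$ on $[R_0,R]$, not all zero, for which (8) is constant on $J$.

By compactness of $[R_0,R]$, the function (8) is real-analytic in $u$. It is therefore constant on $(0,1)$, contrary to Lemma 5.1. So $\mathcal E$ contains a strictly positive function. The corresponding finite combination of samples annihilates constants and satisfies (F.1) after rescaling. The scores are then formed as before. ∎

## Appendix G. Proof for Theorem 6.1

For $\sigma>0$, the signal $X+\sigma Z$ is a dilation of $sX+Z$, where $s=1/\sigma$. Write $L_X(s)=\langle w,Q_{sX+Z}\rangle$, and define $L_Y$ in the same way.

*i)* For $w=h_k$, Property 4.5 gives $L_X(s)=\kappa_k(X)s^k/k+O(s^{k+1})$, and likewise for $Y$. The signs are opposite for all small $s>0$. Since $h_k\perp1$, one of $\pm h_k$ separates the classes, with threshold zero.

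*ii)* In the symmetric case, center both signals. Their noisy quantile functions are then odd about $u=\frac12$. Replacing $w$ by its odd part leaves $L_X$ and $L_Y$ unchanged and does not increase $\|w\|$, so we make this replacement.

Let $w\perp1$, and put $c_k=\langle w,h_k\rangle$. For fixed $M\ge2$, Property 4.5 gives
$$L_X(s)=\sum_{k=2}^Mc_kb_k^X(s)+O(\|w\|s^{M+1}), \tag{G.1}$$
and the same formula holds for $Y$. In the symmetric case only even $k$ occur.

Put $e_2=0$ and $e_k=k$ for $k\ge3$. By the hypothesis on the cumulants, there is $B\ge1$, independent of $w$, with the following property. For all small $s$ and every index $k$ that occurs, $b_k^X(s)$ and $b_k^Y(s)$ have the same sign, and their absolute values lie in $[s^{e_k}/B,\,Bs^{e_k}]$.

Suppose first that some $w$ and $b$ separate the classes on $[R_0,\infty)$. Varying $\mu$ forces $w\perp1$, and letting $a\to0$ in each class forces $b=0$. Thus $L_X(s)>0>L_Y(s)$ for all small $s>0$. Let $k$ be the least index with $c_k\ne0$. Formula (G.1) with $M=k$ shows that $L_X(s)$ and $L_Y(s)$ have the same sign for small $s$, a contradiction.

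It remains to bound the margin. Fix $M$, let $\|w\|\le1$, and put $A=MB^2$. For two indices $k\ne l$ with $c_kc_l\neq0$, the condition
$$A^{-1}<\frac{|c_k|s^{e_k}}{|c_l|s^{e_l}}<A$$
confines $\log s$ to an interval of length at most $2\log A$. There are fewer than $M^2/2$ such pairs. Hence some $s\in[1/R,\,A^{M^2}/R]$ avoids all these intervals.

At this $s$, either all $c_k$ in (G.1) vanish, or one of the numbers $|c_k|s^{e_k}$ is at least $A$ times each of the others. In the second case, for large $R$, that term determines the sign of the sum in (G.1) for both $X$ and $Y$. In either case,
$$\min\{L_X(s),-L_Y(s)\}\le Cs^{M+1}\le C'R^{-M-1},$$
with constants independent of $w$ and $R$. The signals $sX+Z$ and $sY+Z$ have noise-to-contrast ratio $1/s\le R$ and standard deviation at least one. Therefore $\gamma(R)\le C'R^{-M-1}$ for large $R$. Since $M$ was arbitrary, the theorem follows. ∎
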